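\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\Lu}{\mathbf{L}_{\mathsf{u}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Convergence Proof for Decentralized ADMM\\ with Compressed and Event-Triggered Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns CC-DQM, the decentralized second-order method of Zhang, Yang and Xu in which messages are compressed and are sent only when a trigger fires. We give a short, self-contained proof that it converges linearly to the exact solution for smooth, strongly convex objectives. The idea is to shift the dual variable and the new primal iterate by the current communication error. After the shift, the change of the ADMM energy has no term coupling the error with the dual variable, and a Lyapunov function with fixed weights finishes the proof. The argument works under a weaker condition on the compressor than the original one, and this condition does not involve the algebraic connectivity of the network.
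\end{abstract}

\section{Introduction}

In decentralized optimization, the cost of exchanging messages often exceeds the cost of local computation. A standard method in this area is the alternating direction method of multipliers (ADMM), whose linear convergence over networks was established in \cite{Shi}. Its second-order variant DQM \cite{DQM} replaces each local subproblem by a quadratic model.

One way to save communication is to shorten the messages. Linearly convergent first-order methods with compression include \cite{LEAD,ProxLEAD,COLD}, among which \cite{LEAD,ProxLEAD} treat compression as an inexact primal-dual step. Another way is to skip messages that carry little news, as in the censored versions of ADMM \cite{COCA,COLA}. The work of \cite{CQ} does both on bipartite graphs.

Zhang, Yang and Xu \cite{ZYX} add both mechanisms to DQM and prove that the resulting algorithm, CC-DQM, converges linearly.\footnote{All numbering and comparisons refer to the January 2023 arXiv version of \cite{ZYX}.} Their proof, the only one we know, pairs the primal update with the distance from the new iterate to the optimum. This leaves an inner product between the communication error and the dual variable. Splitting it brings an estimate of the dual variable into the descent inequality, after which four auxiliary parameters must be fitted to three coupled inequalities.

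In this paper we choose variables in which that inner product does not occur. We make two contributions.
\begin{itemize}
\item We reprove the main theorem of \cite{ZYX} from one error bound and one energy inequality. Compared with \cite{ZYX}, there is no parameter to tune, and descent is obtained without estimating the dual variable. A crude estimate of it is used only afterwards, to turn descent into a rate.
\item The same proof gives a stronger theorem. Compared with the condition of \cite{ZYX}, ours is a single inequality that is linear in the compression parameter, and it admits coarser compression.
\end{itemize}
The individual tools are known. The ADMM energy, and the recovery of the dual variable from the primal update, come from \cite{Shi,DQM}. The case distinction in Lemma~\ref{lem:error}, and the addition of the squared error to the energy, come from \cite{ZYX}. Expanding two consecutive distances around an intermediate point is the basic step of the hybrid proximal extragradient method \cite{SS}, which is applied to proximal ADMM in \cite{GMM}. Shifting an iterate by a compression error is familiar from analyses of error feedback \cite{Stich,CED}. What we add is the particular shift \eqref{eq:shift} and the cancellation it produces. No result of these papers is used in the proofs.

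\section{Problem Setup}

A network of $n$ agents seeks the solution $\vx^*$ of
\begin{equation}
\min_{\vx\in\RR^d}\ \sum_{i=1}^n f_i(\vx),
\end{equation}
where only agent $i$ knows $f_i$. Since the algorithm evaluates Hessians, each $f_i$ is understood to be twice differentiable. The agents are the vertices of a simple graph $\mathcal G$ with adjacency matrix $\mW$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and we put $d_{\max}=\max_i d_i$ and $\mD=\operatorname{diag}(d_1,\dots,d_n)$. The Laplacian $\mL=\mD-\mW$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$, and the unsigned Laplacian $\Lu=\mD+\mW$ has eigenvalues $\hat\lambda_1\le\dots\le\hat\lambda_n$. Norms are Euclidean, and $\|x\|_M^2=\langle x,Mx\rangle$ for $M\succeq0$.

\section{Algorithm Description}

We recall the two communication rules of CC-DQM \cite{ZYX} and then its updates.

\textbf{Communication compression.} Messages pass through an operator of the following kind, which may be biased.

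\begin{definition}\label{def:comp}
Let $0\le\delta<1$. A possibly random map $\mathcal C:\RR^d\to\RR^d$ is a $\delta$-contractive compressor if $\EE\|\mathcal C(\vx)-\vx\|^2\le\delta\|\vx\|^2$ for every $\vx\in\RR^d$.
\end{definition}

As usual, the compressor draws fresh randomness at every iteration.

\textbf{Event-triggered communication.} Besides its iterate $\vx_{i,k}$ and its dual variable $\vphi_{i,k}$, agent $i$ keeps an estimate $\vy_{i,k}$ of $\vx_{i,k}$ that its neighbors also hold. It sends a compressed correction only if the new iterate is at distance at least $\mu_k$ from this estimate.

Given a penalty $c>0$, starting points $\vx_{i,0}$, and $\vy_{i,0}=\vphi_{i,0}=\mathbf 0$, the iteration is
\begin{subequations}\label{eq:alg}
\begin{align}
\vx_{i,k+1}&=\vx_{i,k}-\big(2cd_i\mI+\nabla^2f_i(\vy_{i,k})\big)^{-1}\Big(\nabla f_i(\vx_{i,k})+c\sum_{j\in\mathcal N_i}(\vy_{i,k}-\vy_{j,k})+\vphi_{i,k}\Big),\label{eq:alg-x}\\
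\vy_{i,k+1}&=\begin{cases}\vy_{i,k}+\mathcal C(\vx_{i,k+1}-\vy_{i,k})&\text{if }\|\vx_{i,k+1}-\vy_{i,k}\|\ge\mu_k,\\ \vy_{i,k}&\text{otherwise,}\end{cases}\label{eq:alg-y}\\
\vphi_{i,k+1}&=\vphi_{i,k}+c\sum_{j\in\mathcal N_i}(\vy_{i,k+1}-\vy_{j,k+1}).\label{eq:alg-phi}
\end{align}
\end{subequations}

\section{Convergence Results}

We work under the two assumptions of \cite{ZYX}.

\begin{assumption}\label{as:f}
Each $f_i$ is $v_i$-strongly convex, with $v_i>0$, and has an $\ell_i$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Communication graph]\label{as:g}
The graph $\mathcal G$ is undirected and connected, and $\hat\lambda_1>0$.
\end{assumption}

Put $v=\min_i v_i$ and $\ell=\max_i\ell_i$, and let $x_k\in\RR^{nd}$ be the vector with blocks $\vx_{i,k}-\vx^*$. The starting point is arbitrary and fixed; random starting points are covered at the end of Appendix~\ref{app:main}. We begin with compression alone.

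\begin{theorem}\label{thm:1}
Let Assumptions \ref{as:f} and \ref{as:g} hold, let $\mathcal C$ be $\delta$-contractive, and suppose that
\begin{equation}\label{eq:cond}
c\,\big(\hat\lambda_1-16\,d_{\max}\,\delta\big)>\frac{2\ell^2}{v}.
\end{equation}
There is $\sigma\in(0,1)$, depending only on $c,\delta,v,\ell$ and $\mathcal G$, such that CC-DQM with $\mu_k=0$ satisfies $(\EE\|x_k\|^2)^{1/2}=\mathcal O(\sigma^k)$.
\end{theorem}

For $\delta=0$, condition \eqref{eq:cond} reads $c>2\ell^2/(v\hat\lambda_1)$. For any $\delta<\hat\lambda_1/(16d_{\max})$ it holds once $c$ is large enough, whatever the objectives are. The next result includes the trigger.

\begin{theorem}\label{thm:2}
Under the hypotheses of Theorem~\ref{thm:1}, and with the same $\sigma$, CC-DQM with $\mu_k=\alpha\rho^{k-1}$, $\alpha>0$, $0<\rho<1$, satisfies
\[
(\EE\|x_k\|^2)^{1/2}=\mathcal O(\tilde\sigma^k),\qquad \tilde\sigma=\max(\sigma,\rho).
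\]
\end{theorem}

Both theorems of \cite{ZYX} follow, because their hypothesis implies \eqref{eq:cond}.

\begin{corollary}[Theorems 1 and 2 of \cite{ZYX}]\label{cor}
Let Assumptions \ref{as:f} and \ref{as:g} hold and let $\mathcal C$ be $\delta$-contractive. Suppose that for some $\beta>\ell^2/(2c\lambda_2v)$,
\begin{equation}\label{eq:old}
\frac{\delta}{(1-\sqrt\delta)^2}<\frac{G(\beta)}{3c\lambda_n+2c\beta\lambda_n+\frac{c\lambda_n^2}{\beta\lambda_2}},\qquad
G(\beta)=\frac{c\hat\lambda_1}{2}-\frac{2c\beta\lambda_2\ell^2}{2c\beta\lambda_2v-\ell^2}-\frac{c^2\hat\lambda_n^2+4\ell^2}{c\beta\lambda_2}.
\end{equation}
Then there is $\sigma\in(0,1)$ such that every $\EE(\vx_{i,k})$ converges to $\vx^*$ at rate $\mathcal O(\sigma^k)$ if $\mu_k=0$, and at rate $\mathcal O(\max(\sigma,\rho)^k)$ if $\mu_k=\alpha\rho^{k-1}$ with $\alpha>0$ and $0<\rho<1$.
\end{corollary}

Condition \eqref{eq:cond} is strictly weaker than \eqref{eq:old}. Indeed, by \eqref{eq:amgm} below, \eqref{eq:old} forces $\delta<\hat\lambda_1^2\lambda_2/(32\hat\lambda_n^2\lambda_n)$. On a cycle of odd length $n$, both $\hat\lambda_1$ and $\lambda_2$ have order $n^{-2}$. There \eqref{eq:old} requires $\delta=\mathcal O(n^{-6})$, whereas \eqref{eq:cond} allows $\delta$ of order $n^{-2}$.

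As in \cite{ZYX}, the statements leave $\sigma$ unspecified. Our proof gives an explicit value, which we have neither optimized nor compared with the constant in Lemma~3 of \cite{ZYX}. The separate criterion for unbiased compressors in \cite{ZYX} is not treated here.

{\small
\begin{thebibliography}{99}
\bibitem{Shi} W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 62, no. 7, pp. 1750--1761, 2014.
\bibitem{DQM} A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, ``DQM: Decentralized quadratically approximated alternating direction method of multipliers,'' \emph{IEEE Trans. Signal Process.}, vol. 64, no. 19, pp. 5158--5173, 2016.
\bibitem{LEAD} X. Liu, Y. Li, R. Wang, J. Tang, and M. Yan, ``Linear convergent decentralized optimization with compression,'' arXiv:2007.00232, 2020.
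\bibitem{ProxLEAD} Y. Li, X. Liu, J. Tang, M. Yan, and K. Yuan, ``Decentralized composite optimization with compression,'' arXiv:2108.04448, 2021.
\bibitem{COLD} J. Zhang, K. You, and L. Xie, ``Innovation compression for communication-efficient distributed optimization with linear convergence,'' arXiv:2105.06697, 2021.
\bibitem{COCA} Y. Liu, W. Xu, G. Wu, Z. Tian, and Q. Ling, ``Communication-censored ADMM for decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 67, no. 10, pp. 2565--2579, 2019.
\bibitem{COLA} W. Li, Y. Liu, Z. Tian, and Q. Ling, ``Communication-censored linearized ADMM for decentralized consensus optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 6, no. 1, pp. 18--34, 2020.
\bibitem{CQ} C. Ben Issaid, A. Elgabli, J. Park, M. Bennis, and M. Debbah, ``Communication efficient distributed learning with censored, quantized, and generalized group ADMM,'' arXiv:2009.06459, 2020.
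\bibitem{ZYX} Z. Zhang, S. Yang, and W. Xu, ``Decentralized ADMM with compressed and event-triggered communication,'' arXiv:2301.09981, 2023.
\bibitem{SS} M. V. Solodov and B. F. Svaiter, ``A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator,'' \emph{Set-Valued Anal.}, vol. 7, pp. 323--345, 1999.
\bibitem{GMM} M. L. N. Gon\c{c}alves, J. G. Melo, and R. D. C. Monteiro, ``Extending the ergodic convergence rate of the proximal ADMM,'' arXiv:1611.02903, 2016.
\bibitem{Stich} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{Advances in Neural Information Processing Systems}, 2018.
\bibitem{CED} S. A. Alghunaim and K. Yuan, ``CED-EF: Compressed exact diffusion with error feedback for multi-agent learning,'' arXiv:2608.23013, 2026.
\end{thebibliography}
}

\newpage
\appendix
\centerline{\bf\Large Supplementary Material}

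\section{Preparation for the Proof}

Put $m=cd_{\max}$ and $a=c\hat\lambda_1-2\ell^2/v$, so that \eqref{eq:cond} says $a>16m\delta$. Since $d_{\max}$ is a diagonal entry of $\Lu$, we have $\hat\lambda_1\le d_{\max}\le\hat\lambda_n$. Hence $a+2\ell^2/v\le m$, and \eqref{eq:cond} gives
\begin{equation}\label{eq:small}
\delta<\tfrac1{16},\qquad v\le\ell\le\ell^2/v<m/2.
\end{equation}

Let $A=c\mL\otimes\mI_d$ and $B=c\Lu\otimes\mI_d$. Then $A\succeq0$, $B\succeq c\hat\lambda_1I$ and $A+B=2c\mD\otimes\mI_d\preceq2mI$. Let $y_k$ and $\psi_k$ have blocks $\vy_{i,k}-\vx^*$ and $\vphi_{i,k}+\nabla f_i(\vx^*)$, and let $H_k$ be block diagonal with blocks $\nabla^2f_i(\vy_{i,k})$. For $\xi=(\xi_1,\dots,\xi_n)\in\RR^{nd}$, let $g(\xi)$ have blocks $\nabla f_i(\vx^*+\xi_i)-\nabla f_i(\vx^*)$. In matrix form, \eqref{eq:alg-x} and \eqref{eq:alg-phi} are
\begin{equation}\label{eq:matrix}
(A+B+H_k)(x_{k+1}-x_k)+g(x_k)+\psi_k+Ay_k=0,\qquad \psi_{k+1}=\psi_k+Ay_{k+1}.
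\end{equation}

We now shift by the communication error. Define
\begin{equation}\label{eq:shift}
e_k=y_k-x_k,\qquad z_k=x_{k+1}+e_k,\qquad w_k=z_k-x_k,\qquad u_{k+1}=u_k+z_k,
\end{equation}
with $u_0=A^\dagger\psi_0-e_0$, where $A^\dagger$ is the pseudoinverse. The blocks of $\psi_0$ sum to $\sum_i\nabla f_i(\vx^*)=0$ and $\mathcal G$ is connected, so $\psi_0$ lies in the range of $A$ and $\psi_0=A(u_0+e_0)$. Since $u_{k+1}+e_{k+1}=u_k+e_k+y_{k+1}$, induction gives $\psi_k=A(u_k+e_k)$ for all $k$. Also $x_{k+1}-x_k+y_k=z_k$, so \eqref{eq:matrix} becomes
\begin{equation}\label{eq:key}
(B+H_k)(w_k-e_k)+g(x_k)+A(u_{k+1}+e_k)=0.
\end{equation}

From here on, $z,w,e,H$ stand for $z_k,w_k,e_k,H_k$. We write $\EE_k$ for expectation conditional on the history up to $(x_k,y_k,\psi_k)$. This history determines $x_{k+1}$, $u_{k+1}$, $z$, $w$ and $e$. The first lemma bounds the next communication error.

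\begin{lemma}\label{lem:error}
Under the hypotheses of Theorem~\ref{thm:1}, for any thresholds $\mu_k\ge0$,
\[
\EE_k\|e_{k+1}\|^2\le2\delta\|w\|^2+\tfrac12\|e\|^2+n\mu_k^2 .
\]
\end{lemma}

\begin{proof}
If agent $i$ is silent, the $i$th block of $e_{k+1}$ has norm below $\mu_k$. If it transmits, that block has conditional mean square at most $\delta\|\vx_{i,k+1}-\vy_{i,k}\|^2$ by Definition~\ref{def:comp}. Sum over $i$, and use $x_{k+1}-y_k=w-2e$, $\|w-2e\|^2\le2\|w\|^2+8\|e\|^2$ and $\delta<1/16$.
\end{proof}

The second lemma concerns the energy $P_k=\|x_k\|_B^2+\|u_k\|_A^2$, and holds for every outcome of the compressor.

\begin{lemma}\label{lem:energy}
Under the hypotheses of Theorem~\ref{thm:1}, for any thresholds $\mu_k\ge0$,
\[
P_{k+1}\le P_k-v\|z\|^2-a\|w\|^2+3m\|e\|^2 .
\]
\end{lemma}

\begin{proof}
We have $x_{k+1}=z-e$, $x_k=z-w$ and $u_k=u_{k+1}-z$. Expanding squares,
\begin{align*}
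\|x_{k+1}\|_B^2-\|x_k\|_B^2&=2\langle z,B(w-e)\rangle+\|e\|_B^2-\|w\|_B^2,\\
\|u_{k+1}\|_A^2-\|u_k\|_A^2&=2\langle z,A(u_{k+1}+e)\rangle+\|e\|_A^2-\|z+e\|_A^2 .
\end{align*}
When we add these identities, \eqref{eq:key} removes the dual variable from the right-hand side, and we get
\begin{equation}\label{eq:sum}
P_{k+1}-P_k\le-2\langle z,\,g(x_k)+H(w-e)\rangle+2m\|e\|^2-c\hat\lambda_1\|w\|^2 .
\end{equation}
Both $H$ and the Jacobian of $g$ are symmetric with spectrum in $[0,\ell]$, so their difference has norm at most $\ell$. Thus $\xi\mapsto g(\xi)-H\xi$ is $\ell$-Lipschitz. Comparing its values at $x_k$ and $z$ gives
\[
\|g(x_k)+H(w-e)-g(z)\|\le\ell(\|w\|+\|e\|).
\]
Strong convexity gives $\langle z,g(z)\rangle\ge v\|z\|^2$. So the first term on the right of \eqref{eq:sum} is at most
\[
-2v\|z\|^2+2\ell\|z\|(\|w\|+\|e\|)\le-v\|z\|^2+\frac{2\ell^2}{v}\big(\|w\|^2+\|e\|^2\big).
\]
The claim follows from the definition of $a$ and from $2\ell^2/v<m$.
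\end{proof}

\section{Proof of Theorem \ref{thm:1} and Theorem \ref{thm:2}}\label{app:main}

\begin{proof}
Set
\[
V_k=P_k+8m\|e_k\|^2,\qquad S_k=\|z\|^2+\|w\|^2+\|e\|^2,\qquad \varepsilon=\min\{v,\,a-16m\delta\}\in(0,m).
\]
Adding $8m$ times Lemma~\ref{lem:error} to Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:descent}
\begin{aligned}
\EE_kV_{k+1}&\le V_k-v\|z\|^2-(a-16m\delta)\|w\|^2-m\|e\|^2+8mn\mu_k^2\\
&\le V_k-\varepsilon S_k+8mn\mu_k^2 .
\end{aligned}
\end{equation}

It remains to bound $V_k$ by a multiple of $S_k$. By \eqref{eq:key},
\[
-Au_k=(B+H)(w-e)+g(z-w)+A(z+e).
\]
Here $\|A\|,\|B\|\le2m$, while \eqref{eq:small} gives $\|H\|\le m/2$ and $\|g(\xi)\|\le m\|\xi\|/2$. Hence
\[
\|Au_k\|\le m\big(\tfrac52\|z\|+3\|w\|+\tfrac92\|e\|\big)\le6m\sqrt{S_k}.
\]
The nonzero eigenvalues of $A$ are at least $c\lambda_2$, so $\|u_k\|_A^2\le\|Au_k\|^2/(c\lambda_2)$. Together with $\|x_k\|_B^2\le4m(\|z\|^2+\|w\|^2)$, this yields $V_k\le KS_k$ for $K=8m+36m^2/(c\lambda_2)$. Therefore \eqref{eq:descent} implies
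\begin{equation}\label{eq:rec}
\EE V_{k+1}\le q\,\EE V_k+8mn\mu_k^2,\qquad q=1-\varepsilon/K\in(0,1).
\end{equation}

Take $\sigma=\sqrt{(1+q)/2}$, so that $q<\sigma^2<1$, and note that $c\hat\lambda_1\|x_k\|^2\le V_k$. If $\mu_k=0$, then $\EE V_k\le V_0\sigma^{2k}$, which proves Theorem~\ref{thm:1}. If $\mu_k=\alpha\rho^{k-1}$, then iterating \eqref{eq:rec} gives
\[
\EE V_k\le q^kV_0+\frac{8mn\alpha^2}{\rho^2}\sum_{t=0}^{k-1}q^{k-1-t}\tilde\sigma^{2t}
\le\Big(V_0+\frac{8mn\alpha^2}{\rho^2(\sigma^2-q)}\Big)\tilde\sigma^{2k},
\]
which proves Theorem~\ref{thm:2}.
\end{proof}

The starting point enters only through $V_0=\mathcal O(1+\|x_0\|^2)$. If it is random, we condition on it. The same rates then hold for $(\EE\|x_k\|^2)^{1/2}$ when $x_0$ is square integrable. By Jensen's inequality they hold for $\EE\|x_k\|$, and hence for $\|\EE x_k\|$, as soon as $\EE x_0$ exists.

\section{Proof of Corollary \ref{cor}}

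\begin{proof}
Dropping nonnegative terms in \eqref{eq:old} gives $G(\beta)>2c\beta\lambda_n\delta$. Since $2c\beta\lambda_2v>\ell^2$, the second fraction in $G(\beta)$ exceeds $\ell^2/v$, so $G(\beta)<a/2-c\hat\lambda_n^2/(\beta\lambda_2)$. By the arithmetic-geometric mean inequality and $\hat\lambda_n\ge d_{\max}$,
\begin{equation}\label{eq:amgm}
a>\frac{2c\hat\lambda_n^2}{\beta\lambda_2}+4c\beta\lambda_n\delta\ge4c\hat\lambda_n\sqrt{2\delta\lambda_n/\lambda_2}\ge4m\sqrt{2\delta}.
\end{equation}
As $0<a\le c\hat\lambda_1\le m$, it follows that $a\ge a^2/m>32m\delta$, so \eqref{eq:cond} holds. Now apply Theorems \ref{thm:1} and \ref{thm:2}, together with $\|\EE x_k\|\le(\EE\|x_k\|^2)^{1/2}$.
\end{proof}

\end{document}
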